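# How Many Eigenvectors Does a Spectral Cut Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Ben Ayed, Marin and Boykov approximate graph cut criteria by K-means over $m$ eigenvectors, where $m$ is independent of the number of clusters. We ask what this procedure optimizes when $m$ is large, yet far too small to approximate the kernel matrix. For sampled data and vanishing bandwidth, we show that it converges to a balanced cut with an explicit boundary weight. The true criterion measures the mean absolute width of the kernel across a boundary, while K-means measures its root-mean-square width. For normalized cut with any radial kernel, fixed or adaptive, the two weights are proportional. Hence a number of eigenvectors independent of sample size and bandwidth recovers an optimal continuum partition to any prescribed accuracy, without an eigengap. For ratio cut with such kernels, the weights are proportional exactly when the kernel equalizes the density. With a spatially constant bandwidth, the density weight $\rho^2$ becomes $\rho^{3/2}$, and the method can converge to a wrong partition.

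## 1. Introduction and Motivation

Many pairwise methods divide a data set $\Omega=\{1,\dots,n\}$ into $K\ge2$ nonempty clusters by minimizing

$$E(S)=\sum_{k=1}^K\frac{\sum_{p\in S^k,\,q\notin S^k}A_{pq}}{\sum_{p\in S^k}w_p}.\tag{1}$$

Here $A$ is an affinity matrix with degrees $d_p=\sum_qA_{pq}$. Weights $w_p=d_p$ give *normalized cut* (NC) [18], and $w_p=1$ give *ratio cut* (RC). Spectral methods relax (1) to an eigenproblem and round $K$ eigenvectors by K-means. The result need not be close to a minimizer of (1).

### 1.1. K-means over $m$ eigenvectors

Let $D=\mathrm{diag}(d_p)$ and $W=\mathrm{diag}(w_p)$. Let $v_i$ be $W$-orthonormal solutions of $(D-A)v_i=\ell_iWv_i$, with $0=\ell_1\le\dots\le\ell_n$. For a diagonal shift $\lambda\in[\ell_m,\infty]$, consider weighted K-means

$$\min_{S,\mu}\sum_k\sum_{p\in S^k}w_p|\phi_p-\mu_k|^2,\qquad \phi_p=\Big(\sqrt{1-\ell_i/\lambda}\;v_i(p)\Big)_{i\le m}.\tag{2}$$

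This is the clustering term of *Spectral Cut* in Tang et al. [19, Appendix D]. Their NC embedding has $\lambda=1$, and their RC embedding is (2) up to scale. Unscaled eigenvectors [5] correspond to $\lambda=\infty$.

For $m=n$ and finite $\lambda$, problems (1) and (2) are equivalent. Smaller $m$ is justified in [19] by the Frobenius error of the truncated kernel. For a Gaussian kernel of bandwidth $\sigma$ in $\mathbb R^N$, however, $\|D^{-1/2}AD^{-1/2}\|_F^2$ has order $\sigma^{-N}$, and $m$ eigenvalues contribute at most $m$. When $m\ll\sigma^{-N}$, truncation discards almost the whole matrix. Does (2) still solve (1) in this regime?

### 1.2. Towards a continuum limit

We make three assumptions.

**(H1)** Features $I_p$ are i.i.d. in a bounded connected Lipschitz domain $X\subset\mathbb R^N$. Their density $\rho$ is continuous and positive on $\bar X$.

**(H2)** The affinities are
$$A_{pq}=n^{-1}\sigma^{-N}\,\eta\big(H(I_p,I_q)(I_p-I_q)/\sigma\big).$$
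The profile $\eta\ge0$ is even, continuous almost everywhere, bounded below by a positive constant near $0$, and at most $Ce^{-c|z|}$. The invertible matrix $H(x,y)=H(y,x)$ is continuous on $\bar X^2$ and describes an adaptive bandwidth.

**(H3)** $\sigma=\sigma_n\to0$ and $n\sigma^N/\log n\to\infty$.

Let $Z_x$ be a random vector with density proportional to $\eta(H(x,x)z)$. The limiting degree is $d(x)=\rho(x)\int\eta(H(x,x)z)\,dz$. Put $w=d$ for NC, $w=1$ for RC, and $\omega=\rho w$. For a unit normal $\nu$, define

$$\gamma_1(x,\nu)=\rho\, d\;\mathbf E|Z_x\cdot\nu|,\qquad \gamma_2(x,\nu)=\rho\sqrt{w\,d}\;\big(\mathbf E|Z_x\cdot\nu|^2\big)^{1/2}.\tag{3}$$

For a partition $U$ of $X$ into $K$ sets of positive measure and finite perimeter, let

$$F_i(U)=\sum_k\frac{\mathrm{Per}_i(U^k)}{\int_{U^k}\omega},\qquad \mathrm{Per}_i(U^k)=\int_{X\cap\partial^*U^k}\gamma_i(x,\nu(x))\,d\mathcal H^{N-1},$$

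where $\partial^*$ is the reduced boundary. The edges crossing a flat interface have weight proportional to $\gamma_1$ per unit area, so $F_1$ is the continuum form of (1). We prove that $F_2$ is the continuum form of (2).

| Criterion and kernel | $\gamma_2/\gamma_1$ | Same limit energy up to scale? |
|---|---|---|
| NC, radial $\eta$, any $H$ | constant | yes |
| RC, radial $\eta$, $\lvert\det H(x,x)\rvert\propto\rho(x)$ | constant | yes |
| RC, radial $\eta$, constant $H$ | $\propto\rho^{-1/2}$ | only for uniform $\rho$ |
| NC, square window | depends on $\nu$ | no |

Table 1: The true criterion versus K-means over $1\ll m\ll\sigma^{-N}$ eigenvectors.

The distance from a clustering $S$ to a partition $U$ is the sum over $k$ of the bounded-Lipschitz distances between the measures $n^{-1}\sum_{p\in S^k}\delta_{I_p}$ and $\rho1_{U^k}dx$.

### 1.3. Previous work on eigenvectors and cuts

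**More than $K$ eigenvectors:** This idea goes back at least to Alpert and Yao [2]; see also [16]. Cohen et al. [8] show that $\lceil K/\varepsilon\rceil$ principal components give a $(1+\varepsilon)$-approximation to the K-means cost. That gives no information about (1) here, because the cost contains an additive constant of order $\sigma^{-N}$ while $\min E$ has order $\sigma$.

**Eigengaps:** Guarantees for spectral clustering [13, 15] and subspace enumeration [4] require the first discarded eigenvalue to be large compared with the optimal cut. In our setting any fixed number of eigenvalues are $O(\sigma^2)$, so this condition fails.

**Continuum limits:** García Trillos et al. [11] prove consistency of exact graph cuts. Müller and Penrose [14] reach the bandwidth range (H3). For $K=2$, $N\ge2$, $H=I$ and standard radial kernels, they show that $2\min E/\sigma\to\min F_1$, with subsequential convergence of minimizers. García Trillos and Slepčev [10] show that spectral clustering with $m=K$ converges to K-means over continuum eigenfunctions. Our theorem connects these two limits.

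**Fourier tails:** Beretti and Gennaioli [7] recover the perimeter of a fixed set from its high-frequency Fourier energy. We need a lower bound for sets that vary with the cutoff. Classical bounds of this kind [1] assume nonnegative kernels, whereas spectral projectors oscillate.

### 1.4. Summary of contributions

Theorem 1 identifies the limit of (2), with its exact constant, for every $K$, every shift, and all $1\ll m\ll\sigma^{-N}$. Section 3 derives Table 1 and shows that no single $m$ suffices for all densities.

Two ideas in the proof come from other areas. Compactness adapts the subadditivity argument of Kindler and O'Donnell for Boolean functions [12]. The constant comes from Rogosinski's coefficient inequality [17].

The results concern global optima of K-means without an MRF term. They control the output partition, not its discrete cut value, and give no rate in $m$.

## 2. Limit of the K-means Energy

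Let $z_k$ be the indicator of $S^k$, scaled to unit $W$-norm.

**Proposition 1.** *Up to an additive constant, the cost of $S$ in (2) equals*

$$\tilde E(S)=\sum_k\Big[\sum_{i\le m}\frac{\ell_i}{\lambda}\langle z_k,v_i\rangle_W^2+\sum_{i>m}\langle z_k,v_i\rangle_W^2\Big].\tag{4}$$

*Proof.* With optimal means the cost is $\sum_pw_p|\phi_p|^2-\sum_k\sum_{i\le m}(1-\ell_i/\lambda)\langle z_k,v_i\rangle_W^2$. Now use $\sum_i\langle z_k,v_i\rangle_W^2=1$. ∎

**Theorem 1. (Root-mean-square limit)** *Assume (H1)–(H3). Then $F_2$ attains its minimum, and the following hold almost surely.*

*(a) For all sequences $m\to\infty$ with $m\sigma^N\to0$, and all shifts $\lambda=\lambda_n\in[\ell_m,\infty]$,*

$$\frac{\pi\sqrt{2\ell_m}}{(1+\ell_m/\lambda)\,\sigma}\,\min\tilde E\;\longrightarrow\;\min F_2 .$$

*The distance from any optimal clustering in (2) to the set of minimizers of $F_2$ tends to zero.*

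*(b) For each $\varepsilon>0$ there is a deterministic $m_0=m_0(\varepsilon,X,\rho,\eta,H,K)$ such that, for each fixed $m\ge m_0$, this distance is at most $\varepsilon$ for all large $n$.*

*Proof.* See Appendices A–D.

## 3. Kernel and Dimension Selection

If $\eta$ is radial, both moments in (3) are constant multiples of $|H(x,x)^{-T}\nu|$. Therefore

$$\gamma_2/\gamma_1=\mathrm{const}\cdot\sqrt{w/d}.\tag{5}$$

### 3.1. Normalized cut

**Corollary 1.** *For NC with radial $\eta$ and any $H$, both statements about clusterings in Theorem 1 hold with $F_1$ in place of $F_2$.*

*Proof.* Set $w=d$ in (5). ∎

Thus K-means in a dimension independent of $n$ and $\sigma$ finds an optimal continuum normalized cut to any prescribed accuracy.

### 3.2. Density and orientation biases

**Ratio cut:** For $w=1$, ratio (5) is constant exactly when $d$ is constant, that is, when $|\det H(x,x)|\propto\rho(x)$. A scalar bandwidth must then be proportional to $\rho^{-1/N}$. This is the density equalization proposed in [19, Sec. 4.2] against Breiman's bias. For $H=I$ we have instead $\gamma_1\propto\rho^2$ and $\gamma_2\propto\rho^{3/2}$, and the minimizers can differ.

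**Proposition 2.** *Consider RC with $K=2$, $H=1$, and $\rho(x)=x/40$ on $(1,9)$. The minimizer of $F_1$ cuts at $x=3$. In the regime of Theorem 1(a), K-means converges to the cut at $x=\sqrt{(41+4\sqrt{181})/5}\approx4.35$.*

*Proof.* Let $G(x)=(x^2-1)/80$ be the distribution function. A cluster of probability $\alpha$ with boundary points $x_j$ gives $F_i=\sum_j\gamma_i(x_j)/(\alpha(1-\alpha))$. Any two points in different clusters have some $x_j$ between them. Hence $\alpha(1-\alpha)\le\sum_jG(x_j)(1-G(x_j))$, strictly if there are several boundary points. So minimizers have a single boundary point.

With $y=x^2$, it remains to minimize $y^\beta/((y-1)(81-y))$. For $\beta=1$ this gives $y=9$. For $\beta=3/4$ it gives $5y^2-82y-243=0$. ∎

The smaller cluster should contain 10% of the data, but K-means gives it about 22%.

**Non-radial kernels:** Let $H=I$ and let $\eta$ be the indicator of $[-1,1]^2$. Then $\mathbf E|Z\cdot\nu|$ equals $1/2$ for axial normals and $\sqrt2/3$ for diagonal ones. In contrast, $\mathbf E|Z\cdot\nu|^2=1/3$ for every $\nu$. Truncation erases the orientation preference of the true criterion, even for NC.

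### 3.3. No universal dimension

**Proposition 3.** *Consider NC with $K=N=2$, Gaussian $\eta$, $H=I$, $\lambda=1$, and $n^{-1/2}(\log n)^{3/4}\ll\sigma\ll1$. For every fixed $m\ge2$ there are $X$ and $\rho$ such that, almost surely, no subsequence of optimal K-means clusterings converges to a minimizer of $F_1$.*

*Proof.* Let $b=10m$, $\varepsilon<b^{-2}$, and $X=(0,b)\times(-1,1)$. Take $\rho^2\propto h(x_2)$, where $h$ is even and continuous, $\varepsilon\le h\le1$, $h(0)=\varepsilon$, and $h=1$ outside $[-\varepsilon,\varepsilon]$.

Since $\int1/h\le4$, we have $(\operatorname{osc}f)^2\le4\int hf'^2$. Together with $\int h\le2$, this shows that the first nonzero Neumann eigenvalue in $x_2$ is at least $1/8>(\pi m/b)^2$. So the first $m$ eigenfunctions of $-\rho^{-2}\operatorname{div}(\rho^2\nabla)$ are $\cos(\pi jx_1/b)$, $0\le j<m$.

By [10, Corollary 1.7], the normalized graph eigenvectors converge along subsequences to these functions, in $L^2$ after transport to $X$. Optimal clusters are separated by the sign of a nonzero combination of the eigenvectors. A nonzero cosine polynomial has a null zero set, so every limit partition depends only on $x_1$. Up to a common factor, nontrivial partitions of this kind have $F_1\ge4/b$, whereas the cut $x_2=0$ has $F_1\le4\varepsilon b<4/b$. ∎

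## APPENDIX A (scales and compactness)

Throughout, $n$ is large, $c,C>0$ do not depend on $n$, and $\asymp$ means equality up to such factors. *Binary* functions take values in $\{0,1\}$.

**Lifting the graph:** We combine the transport viewpoint of [10] with coarse cells as in [14]. Since $X$ is Lipschitz, $|X\cap B(x,t)|\ge ct^N$ for $x\in X$ and $t\le1$. The Voronoi cells of a maximal $t/2$-separated set therefore have diameter at most $t$ and volume at least $ct^N$. Call them a *$t$-partition*.

Choose $\delta\ll\sigma$ with $n\delta^N/\log n\to\infty$. By Chernoff's bound and Borel–Cantelli, almost surely all cells of a $\delta$-partition contain $1+o(1)$ times their expected number of points, uniformly. Divide each cell into parts $B_p$ of equal volume, one per point, and put $\rho_n=1/(n|B_p|)$ on $B_p$. Then

$$\sigma\to0,\qquad |x-I_p|\le\delta=o(\sigma)\text{ on }B_p,\qquad \|\rho_n-\rho\|_\infty\to0.\tag{A-1}$$

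The rest of the proof applies to any deterministic sequence of data sets satisfying (A-1).

For $x\in B_p$ and $y\in B_q$, set $\omega_n(x)=\rho_n(x)w_p$ and $a_n(x,y)=n\rho_n(x)\rho_n(y)A_{pq}$. For $f\in L^2(X)$, define

$$\|f\|^2=\int f^2\omega_n,\qquad \mathcal E(f)=\langle f,Lf\rangle=\tfrac12\iint a_n(x,y)(f(x)-f(y))^2 .$$

Identify vectors with functions constant on each $B_p$. The operator $L$ preserves this subspace and acts on it as $W^{-1}(D-A)$. By (H2) and (A-1),

$$c\le\omega_n\le C,\qquad c\,1_{|x-y|<c\sigma}\le\sigma^Na_n(x,y)\le Ce^{-c|x-y|/\sigma}.\tag{A-2}$$

Dominated convergence also gives $\omega_n\to\omega$ locally uniformly in $X$. Define

$$\mathcal D_t(f)=t^{-N}\iint_{x,y\in X,\ |x-y|<t}(f(x)-f(y))^2 .$$

**Lemma 1.** *For $t\le1\le M$ we have $\mathcal D_{Mt}(f)\le CM^2\mathcal D_t(f)$. For binary $u$ we have $\mathcal D_{Mt}(u)\le CM\,\mathcal D_t(u)$.*

*Proof.* First take a convex domain and an integer $M$. Write $y=x+Mh$ and split $f(y)-f(x)$ into $M$ increments of step $h$. Cauchy–Schwarz gives the factor $M^2$. For binary functions, squared increments equal absolute increments, and the triangle inequality gives $M$.

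Cover $\bar X$ by finitely many open sets whose intersections with $X$ are bi-Lipschitz images of cubes. Every pair at distance below some $t_0>0$ lies in one of them. This proves both claims when $Mt\le t_0$. Chaining overlapping small balls in the connected set $X$ gives $\iint_{X^2}(f(x)-f(y))^2\le C\mathcal D_{t_0}(f)$, which covers $Mt>t_0$. ∎

Summing (A-2) over annuli of width $\sigma$ and applying Lemma 1 gives $\mathcal E\asymp\mathcal D_\sigma$.

**Lemma 2.** *Uniformly for $\sigma\le t\le1$,*
$$\min_f\big\{\|u-f\|^2+(t/\sigma)^2\mathcal E(f)\big\}\asymp\mathcal D_t(u).$$

*Proof.* Lemma 1 gives $\mathcal D_t(u)\le2\mathcal D_t(u-f)+2\mathcal D_t(f)\le C\|u-f\|^2+C(t/\sigma)^2\mathcal E(f)$.

Conversely, let $f(x)$ be the average of $u(y)$ over $X$ with weight $(t-|x-y|)_+$. The normalized weight is at most $Ct^{-N}$ and is $Ct^{-N-1}$-Lipschitz in $x$. Hence $\|u-f\|^2\le C\mathcal D_t(u)$, and for $|x-x'|<\sigma$,
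$$|f(x)-f(x')|\le C\sigma t^{-N-1}\int_{X\cap B(x,2t)}|u(y)-u(x)|\,dy.$$
Thus $\mathcal D_\sigma(f)\le C(\sigma/t)^2\mathcal D_{2t}(u)\le C(\sigma/t)^2\mathcal D_t(u)$. ∎

From now on $m$ is as in Theorem 1(a). Put
$$\tau=\ell_m,\qquad r=\sigma/\sqrt\tau .$$

**Lemma 3.** *We have $\sigma\ll r\ll1$.*

*Proof.* Fix $R\le1$ and an $R$-partition with $J$ cells. If $f$ has mean zero on every cell, then $\|f\|^2\le C\mathcal D_{2R}(f)\le C(R/\sigma)^2\mathcal E(f)$. By min–max, $\ell_{J+1}\ge c\sigma^2/R^2$. So $r\le CR$ once $m>J$, and $r\to0$.

Next take $m$ disjoint cubes in $X$ of side $b=cm^{-1/N}\gg\sigma$. The indicators $u_i$ of their data points satisfy $\|u_i\|^2\ge cb^N$ and $\mathcal E(u_i)\le C\sigma b^{N-1}$. Disjointness gives $\mathcal E(\sum\beta_iu_i)\le2\sum\beta_i^2\mathcal E(u_i)$. Hence $\tau\le C\sigma/b\to0$. ∎

**Spectral filters:** For bounded $\psi$, let
$$T^\psi(u)=r^{-1}\langle u,\psi(L/\tau)u\rangle .$$
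Write $\Phi^s=T^{h_s}$ for $h_s(t)=st/(1+st)$, and write $T^{>}$ for the filter $1_{t>1}$. The spectral theorem gives

$$\Phi^s(u)=r^{-1}\min_f\big\{\|u-f\|^2+(s/\tau)\mathcal E(f)\big\}.\tag{A-3}$$

The next lemma shows that the discarded frequencies of a binary function control the retained ones.

**Lemma 4.** *Every binary $u$ satisfies $\mathcal D_r(u)/r\asymp\Phi^1(u)\le CT^{>}(u)$.*

*Proof.* The equivalence is Lemma 2. For $1\le M\le r/\sigma$, Lemmas 1 and 2 give
$$\Phi^1(u)\le CM\,\mathcal D_{r/M}(u)/r\le C_0M\,\Phi^{1/M^2}(u),$$
with $C_0\ge1$ independent of $M$. Since $h_{1/M^2}\le2M^{-2}h_1+1_{t>1}$,
$$\Phi^1(u)\le(2C_0/M)\,\Phi^1(u)+C_0M\,T^{>}(u).$$
Take $M=4C_0$, which Lemma 3 permits. ∎

**Lemma 5.** *If $\tilde E(S_n)=O(r)$, the cluster indicators have bounded $\Phi^1$. Along a subsequence they converge in $L^1$ to a partition into $K$ sets of positive measure and finite perimeter.*

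*Proof.* Let $u$ be a cluster indicator and $v=\int u>0$. By (4), $T^{>}(u)\le Cv$. Lemma 4 then bounds $\Phi^1(u)$ and gives $\mathcal D_r(u)\le Crv$. For $r\le R\le1$, Lemma 1 yields
$$R^{-N}v\,(cR^N-v)\le\mathcal D_R(u)\le CRv .$$
A small fixed $R$ bounds $v$ away from zero.

Mollify $u$ at radius $r$. On each compact subset of $X$, the result is within $C\mathcal D_r(u)\to0$ of $u$ in $L^1$. Its total variation there is at most $C\mathcal D_r(u)/r\le C$, independently of the subset. Compactness in $BV$ and $0\le u\le1$ finish the proof. ∎

## APPENDIX B (localization)

Call $\psi$ *admissible* if it is continuous, bounded and nondecreasing on $[0,\infty)$, and $\psi(t)/t$ has a finite limit at $0$. Put
$$\Sigma(x)=\frac{d(x)}{2w(x)}\,\mathbf E\,Z_xZ_x^T,\qquad\text{so that}\qquad\gamma_2=\sqrt2\,\omega\,|\Sigma^{1/2}\nu| .$$

A *box* at $x_0$ is a set $Q=x_0+\Sigma(x_0)^{1/2}\hat Q$, where $\hat Q$ is an open cube centered at $0$ with any orientation. Define $T_Q^\psi$ like $T^\psi$, using the space $L^2(Q,\omega(x_0)dx)$ and the Neumann form
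$$\mathcal E_Q(f)=\sigma^2\omega(x_0)\int_Q\nabla f\cdot\Sigma(x_0)\nabla f .$$

Call $Q$ *$\varepsilon$-small* if $\bar Q$ has an open neighborhood $V\subset X$, and there are functions $a^\pm\ge0$, with $a^-$ bounded and compactly supported, such that for large $n$:

- $a^-((y-x)/\sigma)\le\sigma^Na_n(x,y)\le a^+((y-x)/\sigma)$ for $x,y\in V$;
- both forms $\frac12\int a^\pm(z)(z\cdot\xi)^2dz$ are within a factor $1+\varepsilon$ of $\omega(x_0)\,\xi\cdot\Sigma(x_0)\xi$;
- $\omega_n$ is within a factor $1+\varepsilon$ of $\omega(x_0)$ on $V$.

All sufficiently small boxes at any $x_0\in X$ are $\varepsilon$-small. To see this, take the infimum and supremum of $\beta\,\eta(H'z')$ over $(\beta,H',z')$ near $(\rho(x_0)^2,H(x_0,x_0),z)$. As the neighborhood shrinks, both converge almost everywhere to $\rho(x_0)^2\eta(H(x_0,x_0)z)$ under an exponential majorant. Then truncate the infimum to a large ball.

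Given boxes $Q_1,\dots,Q_J$, let $Q_0=X\setminus\bigcup_{j\ge1}Q_j$. Define $T_{Q_0}^\psi$ by restricting $\omega_n$ to $Q_0$ and $a_n$ to $Q_0^2$.

**Lemma 6.** *Let $u_n$ be binary with $\Phi^1(u_n)$ bounded, let $\psi$ be admissible, and let $\zeta>0$. There are a subsequence, an $\varepsilon>0$ and a finite measure $\mu$ on $\bar X$ such that*
$$\limsup_n\Big|T^\psi(u_n)-\sum_{j=0}^JT^\psi_{Q_j}(u_n)\Big|\le\zeta$$
*for every finite family of $\varepsilon$-small boxes with disjoint closures and $\mu$-null boundaries.*

*Proof.* First take $\psi=h_s$. Write $\Phi=\Phi^s(u_n)$, which is bounded, and $\Phi'=\sum_jT_{Q_j}^{h_s}(u_n)$. Each term has a variational form as in (A-3), and by truncation its minimizer takes values in $[0,1]$.

Let $g$ be the minimizer for $\Phi$. The measure
$$\mu_n(dx)=\frac1r\Big[(u_n-g)^2\omega_n+\frac s{2\tau}\int a_n(x,y)(g(x)-g(y))^2dy\Big]dx$$
has mass $\Phi$. Pass to a weak limit $\mu$. We prove

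$$\Phi'\le(1+\varepsilon)\Phi+o(1),\qquad\Phi\le(1+\varepsilon)\Phi'+o(1).\tag{B-1}$$

*First inequality.* On $Q_0$ use $g$, at cost at most $\mu_n(Q_0)$. On a box $Q$ use its mollification $g_t$ at radius $t=\sqrt{\sigma r}$. Choose an open $V'$ with $\bar Q\subset V'\Subset V$. Since $\mathcal E(g)=O(\tau r)$, Lemma 1 gives $\mathcal D_t(g)\le Ct^2/r=C\sigma$. Therefore
$$\int_{V'}(g_t-g)^2\le C\sigma=o(r),\qquad\int_{V'}|\nabla^2g_t|^2\le Ct^{-4}\mathcal D_t(g)\le\frac C{\sigma r^2}.$$
For $z$ in the support of $a^-$, Taylor's formula and Jensen's inequality give
$$\|\sigma z\cdot\nabla g_t\|_{L^2(Q)}\le\|g(\cdot+\sigma z)-g\|_{L^2(V')}+C\sigma^{3/2}/r .$$
The last term is $o(\sqrt{\tau r})$. Square, and integrate against $\frac12a^-(z)dz$. This gives $T_Q^{h_s}(u_n)\le(1+\varepsilon)\mu_n(V')+o(1)$. Shrink $V'$, use $\mu(\partial Q)=0$, and sum over the boxes.

*Second inequality.* Let $f$ equal the minimizer for $\Phi'$ on each piece. For a box $Q$, Jensen's inequality along segments gives
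$$\tfrac12\iint_{Q^2}a_n(f(x)-f(y))^2\le\tfrac{\sigma^2}2\int a^+(z)\int_Q(z\cdot\nabla f)^2\,dx\,dz\le(1+\varepsilon)\mathcal E_Q(f).$$
So $f$ costs at most $(1+\varepsilon)\Phi'$ in (A-3) if pairs in different pieces are omitted.

Choose a Lipschitz function $0\le\chi\le1$ equal to $1$ near all box boundaries, and set $\tilde f=\chi g+(1-\chi)f$. Then
$$\begin{aligned}\tilde f(x)-\tilde f(y)={}&\chi(x)(g(x)-g(y))+(1-\chi(x))(f(x)-f(y))\\&+(\chi(x)-\chi(y))(g(y)-f(y)).\end{aligned}$$
The square of the last term, integrated against $a_n/(\tau r)$, is at most $C_\chi r\|g-f\|^2=O(r^2)$. Pairs in different pieces with $\chi(x)<1$ are at least a fixed distance apart, so by (A-2) they contribute $o(1)$. Convexity of the square now gives
$$\Phi\le\mu_n(\operatorname{supp}\chi)+(1+\varepsilon)\Phi'+o(1).$$
Shrinking the support of $\chi$ proves (B-1).

*General filters.* In the variable $y=t/(1+t)$, the ratio $\psi/h_1$ is continuous on $[0,1]$, and $h_s/h_1=s/(1+(s-1)y)$. These last functions have dense span in $C[0,1]$: expansion at $s=1$ shows that a measure annihilating them annihilates all polynomials. Thus for any $\zeta'>0$ there is a finite combination with
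$$\Big|\psi-\sum_i\beta_ih_{s_i}\Big|\le\zeta'h_1 .$$
Let $\mu$ be the sum of the limit measures for $s=1$ and all $s_i$. By the spectral theorem and (B-1), the limit superior in the lemma is at most $C\zeta'+C(\psi,\zeta')\,\varepsilon$. Choose $\zeta'$ and then $\varepsilon$. ∎

## APPENDIX C (the cost of an interface)

For admissible $\psi$, let $c_\psi=\pi^{-1}\int_0^\infty\psi(t^2)\,t^{-2}dt$.

**Lemma 7.** *Let $\Delta$ be the Neumann Laplacian on $(0,b)^N$, and let binary $u_n\to1_U$ in $L^1$. Let $Y\subset(0,b)^{N-1}$ index the lines parallel to the first axis that meet $U$ in length strictly between $0$ and $b$. Then*
$$\liminf r^{-1}\langle u_n,\psi(-r^2\Delta)u_n\rangle_{L^2}\ge c_\psi\,\mathcal H^{N-1}(Y).$$
*For the fixed half-cube $\{x_1<b/2\}$, the limit exists and equals $c_\psi b^{N-1}$.*

*Proof.* Expand in products of cosines. Since $\psi(r^2|\xi|^2)\ge\psi(r^2\xi_1^2)$, the energy is at least the integral of the one-dimensional energies of the slices. Equality holds for the half-cube.

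Consider a binary slice $\alpha+\sum_{k\ge1}\beta_k\cos(\pi kx/b)$ with $0<\alpha<1$. The function $\Lambda(z)=\alpha+\sum\beta_kz^k$ maps the unit disc into the strip $0<\operatorname{Re}<1$, because its real part is a Poisson integral of the reflected slice. For the step $1_{(0,\alpha b)}$, the coefficients are $\beta_k^*=2\sin(\pi k\alpha)/(\pi k)$, and
$$\Lambda^*(z)=\alpha+\frac1{\pi i}\log\frac{1-ze^{-i\pi\alpha}}{1-ze^{i\pi\alpha}}$$
is a conformal bijection onto that strip. Hence $\Lambda=\Lambda^*\circ\kappa$ for an analytic self-map $\kappa$ of the disc with $\kappa(0)=0$.

Rogosinski's theorem [17; 9, Ch. 6] states that such a subordination implies
$$\sum_{k\le M}\beta_k^2\le\sum_{k\le M}(\beta^*_k)^2\qquad\text{for every }M.$$
Both full sums equal $2\alpha(1-\alpha)$, so every tail sum of the slice dominates that of the step. As $\psi$ is nondecreasing, summation by parts bounds the slice energy below by the step energy
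$$\frac1\pi\sum_{k\ge1}\frac{\pi r}b\,\frac{\psi(t_k^2)}{t_k^2}\,(1-\cos2\pi k\alpha),\qquad t_k=\frac{\pi rk}b .$$

The function $\psi(t^2)/t^2$ is continuous on $[0,\infty)$ and is $O(t^{-2})$. Partial sums of $\cos2\pi k\alpha$ are bounded by $1/\sin\pi\alpha$. So the step energy tends to $c_\psi$, uniformly for $\alpha$ in compact subsets of $(0,1)$.

Take a subsequence that attains the limit inferior and along which almost all slice means converge. Fatou's lemma completes the proof. ∎

**Proposition 4.** *Let $\psi$ be admissible.*

*(a) If binary $u_n\to1_U$ in $L^1(X)$, with $\Phi^1(u_n)$ bounded and $U$ of finite perimeter, then $\liminf T^\psi(u_n)\ge(c_\psi/\sqrt2)\,\mathrm{Per}_2(U)$.*

*(b) Let $P$ be a polyhedral set with $\mathcal H^{N-1}(\partial P\cap\partial X)=0$, and let $u_n$ indicate the data points in $P$. Then $\limsup T^\psi(u_n)\le(c_\psi/\sqrt2)\,\mathrm{Per}_2(P)$.*

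*Proof.* (a) Take a subsequence attaining the limit inferior, fix $\zeta>0$, and apply Lemma 6. At $x\in X\cap\partial^*U$, consider boxes whose cube has side $b$ and first axis along $\Sigma^{1/2}\nu$. The tangent hyperplane meets such a box in area $b^{N-1}\det\Sigma^{1/2}/|\Sigma^{1/2}\nu|$.

By De Giorgi's blow-up theorem [3], as $b\to0$ the rescaled set $U$ converges to the half-cube, and the weighted perimeter inside the box satisfies
$$\mathrm{Per}_2(U;\bar Q)=(1+o(1))\sqrt2\,\omega(x)\det\Sigma(x)^{1/2}\,b^{N-1}.$$
A change of variables identifies $T_Q^\psi$ with $\omega(x)\det\Sigma(x)^{1/2}$ times the energy in Lemma 7. Hence, for all small $b$,
$$\liminf_nT_Q^\psi(u_n)\ge(1-\zeta)(c_\psi/\sqrt2)\,\mathrm{Per}_2(U;\bar Q).$$

All but countably many $b$ give $\mu(\partial Q)=0$. These closed boxes form a fine cover of $X\cap\partial^*U$ by centered convex sets of bounded eccentricity. Morse's covering theorem [3] yields a finite disjoint family covering all but $\zeta$ of the weighted perimeter. Sum over this family, use $T^\psi_{Q_0}\ge0$, and let $\zeta\to0$.

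(b) We have $\|u_n-1_P\|^2=O(\delta)=o(r)$. Since $\sqrt{T^\psi}$ is a seminorm bounded by $C\|\cdot\|/\sqrt r$, we may replace $u_n$ by $1_P$.

The function $g=\min\{1,\operatorname{dist}(\cdot,P^c)/r\}$ is $1/r$-Lipschitz and equals $1_P$ beyond distance $r$ from $\partial P$. By (A-2), its energy density in (A-3) for $s=1$ is at most $Cr^{-1}e^{-\operatorname{dist}(x,\partial P)/r}$. Thus $\Phi^1(1_P)$ is bounded. Since $\psi\le Ch_1$, the same competitor gives
$$\limsup T^\psi_{Q_0}(1_P)\le C\,\mathcal H^{N-1}(\partial P\cap\bar Q_0).$$

Apply Lemma 6 along a subsequence attaining the limit superior. Choose boxes as in (a), centered inside the faces and so small that $P$ fills exactly half of each. Let them cover all but $\zeta$ of the area of $X\cap\partial P$. By Lemma 7, each contributes $(c_\psi/\sqrt2)\,\gamma_2(x,\nu)$ times its interface area in the limit. The remainder contributes at most $C\zeta$. Let $\zeta$ and the box diameters tend to zero. ∎

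## APPENDIX D (proof of Theorem 1)

**Part (a).** It suffices to argue along subsequences, so assume $\tau/\lambda\to\theta\in[0,1]$. For small $\varepsilon>0$, define two continuous piecewise affine filters:

- $\psi_-$ equals $(\theta-\varepsilon)_+t$ on $[0,1]$ and equals $1$ on $[1+\varepsilon,\infty)$;
- $\psi_+$ equals $\min(\theta+\varepsilon,1)\,t$ on $[0,1-\varepsilon]$ and equals $1$ on $[1,\infty)$.

Each is affine on the remaining interval. Both are admissible, and $c_{\psi_\pm}\to(1+\theta)/\pi$ as $\varepsilon\to0$. For large $n$, the coefficient of $\langle z_k,v_i\rangle_W^2$ in (4) lies between $\psi_-(\ell_i/\tau)$ and $\psi_+(\ell_i/\tau)$, even if $\ell_m$ is a multiple eigenvalue. For cluster indicators $u^k$ this gives

$$\sum_k\frac{T^{\psi_-}(u^k)}{\|u^k\|^2}\le\frac{\tilde E(S)}r\le\sum_k\frac{T^{\psi_+}(u^k)}{\|u^k\|^2}.\tag{D-1}$$

Put $c_*=(1+\theta)/(\pi\sqrt2)$.

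By Baldo's approximation lemma [6], every finite-perimeter partition of $X$ is an $L^1$ limit of polyhedral partitions with $\mathcal H^{N-1}(\partial P^k\cap\partial X)=0$ and convergent total perimeter. Lower semicontinuity forces each individual perimeter to converge. Reshetnyak's continuity theorem [3] then gives convergence of each $\mathrm{Per}_2$. Proposition 4(b) and (D-1), with $\varepsilon\to0$, therefore imply
$$\limsup\,\min\tilde E/r\le c_*\inf F_2<\infty.$$

By Lemma 5, optimal clusterings converge along a further subsequence, in $L^1$ after lifting, to a partition $U$ in the domain of $F_2$. Also $\|u^k\|^2\to\int_{U^k}\omega>0$. Proposition 4(a) and (D-1) give
$$c_*F_2(U)\le\liminf\,\min\tilde E/r .$$
So $U$ minimizes $F_2$, and $\min\tilde E/r\to c_*\min F_2$. By (A-1), convergence of the lifted indicators implies convergence in the distance of Section 1.2.

**Part (b).** Suppose no $m_0$ works for some $\varepsilon$. Then there are $m_j\to\infty$ and, for each $j$, a sequence of data sets satisfying (A-1) on which the distance exceeds $\varepsilon$ infinitely often. From the $j$-th sequence select such a data set with $m_j\sigma^N$, $\delta/\sigma$ and $\|\rho_n-\rho\|_\infty$ all below $1/j$. The selected data sets satisfy (A-1), so the deterministic proof of (a) applies to them. This is a contradiction. ∎
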